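\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[comma,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bzero}{\mathbf{0}}

\title{A Short Derivation of Inferential and Predictive Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{vassend2019} characterizes two rules, inferential and predictive updating, for combining a prior with an arbitrary measure of evidential favoring. I give a simpler, self-contained proof. The combination function is found by locating an absorbing score, the normalization by exchanging the scores of two hypotheses, and the predictive rule by comparing two probability vectors. The characterizations of the two rules and of the normalization step are proved in full. Vassend's preliminary claim that the combination function must be $x+y$ or $xy$ is false as printed. I prove the correct statement from the same assumptions, and I show that inferential updating can be derived without the false one.
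\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian multiplies the prior probability of each hypothesis by its likelihood and then rescales. \cite{vassend2019} asks what becomes of this recipe when the likelihood is replaced by an arbitrary evidential measure $\Ev[E|H]$, as may be appropriate when we are looking for the best of several false hypotheses. Write $h_i$ for the prior probability of $H_i$, $e_i$ for $\Ev[E|H_i]$, and $P_i$ for the posterior probability. His answer consists of two rules:

\begin{quote}
\textbf{Inferential updating.} Put
\[ P_i=\frac{e_ih_i}{\sum_j e_jh_j}. \]
\end{quote}

\begin{quote}
\textbf{Predictive updating.} Put $q_i=e_i+h_i$. Take the least $d$ for which there is a probability vector $P$ with $P_i\in\{0,\,q_i+d\}$ for every $i$, and adopt that vector.
\end{quote}

The main theorem of his paper singles out these rules among the \emph{legitimate} procedures, those that both combine and normalize by multiplication or both combine and normalize by addition. Inferential updating is the only one that never discards an unrefuted hypothesis. Predictive updating is the only one that does discard such hypotheses, but discards as few as it can. Two preliminary characterizations, of the combination step and of the normalization step, supply the case for attending to legitimate procedures.

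My aim is to prove all of this more simply, with one necessary amendment. The assumptions on the combination step are satisfied by $x+y+xy$, so they cannot imply that the combination is $x+y$ or $xy$. I determine what they do imply, and which further conditions are necessary and sufficient for the printed conclusion. The other three characterizations need no amendment.

Section 2 fixes the setting. Section 3 states the four characterizations, and Section 4 compares the two derivations and examines the effect of the amendment. The whole proof is in Appendices A--D and uses only elementary calculus. Appendix E contains a supplementary result.

\section{What an updating procedure is}

As in Vassend's proofs, there are finitely many hypotheses $H_1,\dots,H_n$, with $n\ge2$, and priors and posteriors are probability vectors. (For the latter assumption he adapts the accuracy argument of \citealp{pettigrew2016}.) An updating procedure has two steps.

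\begin{quote}
\textbf{Combination step.} A function $c:\R^2\to\R$, also written $x\bullet y=c(x,y)$, gives each hypothesis the total score $q_i=e_i\bullet h_i$.

\textbf{Normalization step.} A function $f_{\bq}$, which may depend on the whole list $\bq$, rescales the total scores, and scores below some cutoff $\theta$ are discarded. Thus $P_i=f_{\bq}(q_i)$ if $q_i\ge\theta$, and $P_i=0$ otherwise. The cutoff may also depend on $\bq$.
\end{quote}

Scores lie in an interval $D\supseteq[0,\infty)$ that is closed under $c$. Bold letters denote lists in $D^n$, and $\bullet$ acts on lists entry by entry. Each list $\bs$ has a rescaling function $f_{\bs}$ from its entries to $D$, and I write $F(\bs)$ for the list with entries $f_{\bs}(s_i)$.

For addition I take $D=\R$. For multiplication I take $D=[0,\infty)$, since negative scores can make the inferential formula negative; a score of $0$ then represents refutation. When $D=[0,\infty)$, no posterior is required if $\sum_i e_ih_i=0$.

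\section{Deriving the updating rules}

\cite{bissiri2016} derive an updating rule from coherence conditions when the evidence enters through an additive loss, and \cite{houssineau2026} give an analogue for possibility functions. Vassend does not assume an additive loss. He places conditions on the two steps separately, and I use his conditions. I know of no proof of his theorem other than his own.

The forms of $c$ that appear below are familiar. \cite{marichal2011} classify the associative polynomials over an infinite integral domain, and the commutative binary ones are the constants, the functions $x+y+b$, and the functions $r+k(x-r)(y-r)$. Their result does not apply directly, because $c$ is not assumed to be a polynomial. The formula $P_i=\max(q_i+d,0)$ that I obtain for predictive updating is also familiar. It describes the Euclidean projection of $\bq$ onto the probability simplex \citep{wang2013}, called sparsemax by \cite{martins2016}, and a truncated shift of this kind appears in the updating rule of \cite{leitgeb2010}. None of these results is used in the proofs.

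\subsection{The combination step}

The requirements on $c$ say that the order and grouping of scores are irrelevant, and that two scores interact at a constant rate.

\begin{quote}
\textbf{Characterization of the combination function.} \emph{Let $c:\R^2\to\R$ be commutative, associative and twice differentiable, and let $\partial^2c/\partial x\,\partial y$ be a constant $k$.}
\begin{enumerate}
\item If $k\neq0$, there is an $r$ such that $c(x,y)=r+k(x-r)(y-r)$ for all $x$ and $y$.
\item If $k=0$, there is a $b$ such that $c(x,y)=x+y+b$ for all $x$ and $y$ in the range of $c$.
\end{enumerate}
\emph{In the first case, $c$ is multiplication if and only if $c(0,1)=c(0,0)$ and $c(1,1)=1$. In the second, $c$ is addition if and only if $c$ is onto and $c(0,0)=0$.}
\end{quote}

The proof is in Appendix A. The conclusion cannot be strengthened to the printed one, since every choice of $r$, $k$ and $b$ gives a function that meets the requirements. Nor can the restriction to the range be removed. If $g\ge1$ is smooth and $g(t)=t$ for $t\ge2$, then $c(x,y)=g(x)+g(y)$ meets the requirements with $k=0$, because both ways of combining three scores give $g(x)+g(y)+g(z)$.

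\subsection{The normalization step}

The requirements on the rescaling say that it keeps distinct scores distinct, and that it does not matter at which intermediate stage it is applied.

\begin{quote}
\textbf{Characterization of the normalization procedure.} \emph{Suppose that every $f_{\bs}$ is one-to-one and that, for all lists $\bx$, $\by$ and $\bz$,}\footnote{This is the form of the requirement used in Vassend's Appendix B. As in his paper, it concerns the rescaling and not the cutoff.}
\begin{equation}\label{eq:commute}
F\big(\bx\bullet F(\by\bullet\bz)\big)=F\big(F(\bx\bullet\by)\bullet\bz\big).
\end{equation}
\begin{enumerate}
\item If $c(x,y)=xy$, then for each $\bs$ there is a $\lambda$ such that $f_{\bs}(s_i)=\lambda s_i$ for all $i$.
\item If $c(x,y)=x+y$, then for each $\bs$ there is a $d$ such that $f_{\bs}(s_i)=s_i+d$ for all $i$.
\end{enumerate}
\end{quote}

The proof is in Appendix B.

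\subsection{Characterizations of inferential and predictive updating}

Following Vassend, call a procedure \textbf{legitimate} if its combination function and its rescaling have one of the two forms just listed. For a given $\bq$, such a procedure has only two things left to choose: the constant ($\lambda$ or $d$) and the cutoff. Call any probability vector that results from some such choice a \textbf{candidate}. Two principles govern the choice.

\begin{quote}
\textbf{Regularity:} If $h_i>0$ and $e_i>0$, then $P_i>0$.\footnote{A multiplicative procedure necessarily has $P_i=0$ when $e_ih_i=0$. For an additive procedure one could demand $P_i>0$ whatever the sign of $e_i$. This would change nothing, since additive procedures already fail the weaker demand.}

\textbf{Conservativeness:} For every input, no candidate has fewer zeros than the posterior.
\end{quote}

The main theorem consists of the following two statements, proved in Appendices C and D.

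\begin{quote}
\textbf{Characterization of inferential updating.} Inferential updating is the unique legitimate procedure that obeys Regularity.
\end{quote}

\begin{quote}
\textbf{Characterization of predictive updating.} Predictive updating is the unique legitimate procedure that obeys Conservativeness and fails Regularity. It is given by $P_i=\max(e_i+h_i+d^*,0)$, where $d^*$ is the one number that makes these values sum to $1$.
\end{quote}

Both rules meet all the requirements of Sections 3.1 and 3.2. For inferential updating take $F(\bs)=\bs/\sum_i s_i$, with $F(\bzero)=\bzero$. For predictive updating take $F(\bs)_i=s_i+d^*$, with $d^*$ computed from $\bs$. The first $F$ is unaffected by positive scalings of $\bs$ and the second by shifts, so in each case both sides of \eqref{eq:commute} equal $F(\bx\bullet\by\bullet\bz)$.

\section{Discussion of the derivation}

\subsection{The difference between the two proofs}

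The largest saving is in the combination step. Vassend treats the case $k\neq0$ in twelve displayed equations: he solves for $c$ up to an unknown function, expands the associative law, differentiates the expansion twice, and equates coefficients. His second route, from different assumptions, uses H\"older's theorem on ordered groups and Cauchy's functional equation. Here the associative law is never expanded. The solutions of $x\bullet1=x\bullet0$ form an ideal with exactly one element, and, as in any semigroup, such an element is absorbing. The formula for $c$ follows at once. The case $k=0$, which Vassend omits, is equally short.

For the normalization step I keep his idea of producing equal scores and then using injectivity. He produces them by taking reciprocals. Exchanging two entries does the same job, allows scores of $0$, and treats addition and multiplication together. The argument for inferential updating is close to his. For predictive updating, one pointwise comparison replaces the sorting of hypotheses and the calculation with partial sums, and the existence of the minimal constant is proved along the way.

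\subsection{The effect of the amendment}

The extra combination functions are lost at equation (A.11) of \cite{vassend2019}. That equation takes the combination of three scores to have the form $kxyz+a(x+y+z)+\text{const}$, which does not follow from the assumptions.

The omission matters, because the extra functions yield new rules. Let $x\bullet y=(1+x)(1+y)-1$ on $D=(-1,\infty)$. Let $F(\bs)_i=\lambda(1+s_i)-1$, where $\lambda>0$ makes the positive entries sum to $1$, and discard the negative entries. Then $F(\bs)$ depends only on the ratios of the numbers $1+s_i$, so \eqref{eq:commute} holds, as do the other requirements of Sections 3.1 and 3.2. With prior $(\frac12,\frac12)$ and scores $(2,1)$, the posterior is $(\frac45,\frac15)$. Inferential updating gives $(\frac23,\frac13)$, and predictive updating gives $(1,0)$.

Legitimacy therefore does not follow from the requirements alone. For inferential updating, however, it is not needed:

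\begin{quote}
\textbf{Inferential updating without legitimacy.} \emph{Let $D=[0,\infty)$. If a procedure meets the requirements of Sections 3.1 and 3.2 and obeys Regularity, and $c$ is not constant on $D^2$, then the procedure is inferential updating.}
\end{quote}

The proof is in Appendix E. Constant functions must be excluded, since they allow the procedure that always returns the uniform distribution.

\section{Conclusion}

Vassend's characterizations of inferential and predictive updating follow from a few lines of elementary reasoning each, as does the analysis of the two steps on which they rest. The simpler proof also shows what his assumptions leave open. They allow shifted and rescaled versions of multiplication. On nonnegative scores, Regularity eliminates the new rules that result, but a defense of predictive updating against them needs a further premise.

\appendix

\section{Characterization of the combination function}

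Integrating the mixed partial derivative over a rectangle gives
\begin{equation}\label{eq:rect}
(x\bullet y)-(x\bullet y')-(x'\bullet y)+(x'\bullet y')=k(x-x')(y-y').
\end{equation}

Suppose $k\neq0$. By \eqref{eq:rect}, $(x\bullet1)-(x\bullet0)$ is an affine function of $x$ with slope $k$. So the equation $x\bullet1=x\bullet0$ has exactly one solution, $r$. For any $z$, the number $z\bullet r$ is also a solution:
\[ (z\bullet r)\bullet1=z\bullet(r\bullet1)=z\bullet(r\bullet0)=(z\bullet r)\bullet0. \]
Hence $r\bullet z=z\bullet r=r$ for all $z$. With $x'=y'=r$, equation \eqref{eq:rect} now reads $x\bullet y=r+k(x-r)(y-r)$. The condition $c(0,1)=c(0,0)$ says that $r=0$, and then $c(1,1)=1$ says that $k=1$.

Suppose $k=0$, and let $u=x\bullet y$. The difference
\[ (u\bullet z)-u=\big(x\bullet(y\bullet z)\big)-(x\bullet y) \]
does not depend on $x$, by \eqref{eq:rect}. Its left side is symmetric in $x$ and $y$, so it does not depend on $y$ either. Call it $\gamma(z)$. For $u$ and $v$ in the range of $c$, commutativity gives $u+\gamma(v)=v+\gamma(u)$. So $\gamma(v)-v$ is a constant $b$ on the range, and $u\bullet v=u+v+b$ there. If $c$ is onto, this holds everywhere, and $b=c(0,0)$.

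\section{Characterization of the normalization step}

Fix $i\neq j$, and call a list \emph{tied} if its $i$th and $j$th entries agree. Since $f_{\bs}$ is a one-to-one function, $F(\bs)$ is tied if and only if $\bs$ is.

Let $\by$ be any list, let $\bx$ be $\by$ with those two entries exchanged, and let $\bz$ be a constant list. By commutativity $\bx\bullet\by$ is tied, and so the right side of \eqref{eq:commute} is tied. Hence the left side is tied, and therefore so is $\bx\bullet F(\by\bullet\bz)$. That is,
\begin{equation}\label{eq:swap}
y_j\bullet F(\by\bullet\bz)_i=y_i\bullet F(\by\bullet\bz)_j.
\end{equation}

For addition, take $\bz=\bzero$. Then $F(\by)_i-y_i=F(\by)_j-y_j$ for all $i$ and $j$, as required. For multiplication, take $\bz=(1,\dots,1)$. Then $y_jF(\by)_i=y_iF(\by)_j$ for all $i$ and $j$, so $F(\by)=\lambda\by$ whenever $\by\neq\bzero$.\footnote{The zero list is never turned into a posterior, but it conforms too. Write $F(\bzero)=(t,\dots,t)$. Putting $\bx=\by=\bzero$ in \eqref{eq:commute} gives $F(\bzero)=F(t\bz)$, so $t\bz$ is tied for every $\bz$, and $t=0$.}

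\section{Characterization of inferential updating}

In a multiplicative procedure, $P_i\in\{0,\lambda e_ih_i\}$. The two options agree when $e_ih_i=0$, and otherwise Regularity forces the second. Summing gives $\lambda=1/\sum_j e_jh_j$. This is inferential updating, which plainly obeys Regularity.

For an additive procedure, take any positive scores with $e_1>e_2$, and a positive prior with $h_1$ so close to $1$ that $q_1-q_2>1$. Regularity would give $P_1-P_2=q_1-q_2>1$, which is impossible. So every additive procedure fails Regularity.

\section{Characterization of predictive updating}

In the multiplicative case, every candidate vanishes where $q_i=0$, and the candidate $\bq/\sum_j q_j$ vanishes nowhere else. So a conservative multiplicative procedure obeys Regularity. By Appendix C, it remains to show that an additive procedure is conservative exactly when it is predictive updating.

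The function $\Phi(d)=\sum_i\max(q_i+d,0)$ is continuous, runs from $0$ to $\infty$, and increases strictly where it is positive. So $\Phi(d^*)=1$ for exactly one $d^*$. Put $P^*_i=\max(q_i+d^*,0)$. This is a candidate, with cutoff $-d^*$.

Let $P$ be any probability vector with $P_i\in\{0,q_i+d\}$ for all $i$. Then $P_i\le\max(q_i+d,0)$, and summing gives $1\le\Phi(d)$. Hence $d\ge d^*$, and if $d=d^*$ then $P=P^*$. Thus $P^*$ is the output of predictive updating.

Now let $P$ be a candidate with no more zeros than $P^*$. If the support of a candidate contains $i$, it contains every $j$ with $q_j\ge q_i$. Any two such supports are therefore nested, and so the support of $P$ contains that of $P^*$. On the latter set,
\[ P_i=q_i+d\ge q_i+d^*=P^*_i, \]
and elsewhere $P_i\ge0=P^*_i$. Both vectors sum to $1$, so $P=P^*$. Hence $P^*$ is the unique candidate with the fewest zeros, which completes the proof.

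\section{Inferential updating without legitimacy}

Take the uniform prior $\bh$ and the scores $\be=(t,1,\dots,1)$, with $t>0$. By Regularity nothing is discarded, so $P=F(\be\bullet\bh)$. The proof of \eqref{eq:swap} used no property of $c$ except commutativity, so $t\bullet P_2=1\bullet P_1$. Since $c$ is continuous and $P_1\in[0,1]$, the quantity $t\bullet P_2$ stays bounded as $t$ varies.

Suppose $k=0$. By \eqref{eq:rect}, $t\bullet0=(t\bullet P_2)-(0\bullet P_2)+(0\bullet0)$ is bounded too. So, by \eqref{eq:rect} again, the set $J=c(D\times D)\subseteq D$ is bounded. By Appendix A, the map $u\mapsto u\bullet u=2u+b$ sends $J$ into itself. It doubles distances, so $J$ is a single point, contrary to assumption.

Hence $k\neq0$ and $x\bullet y=r+k(x-r)(y-r)$. This is nonnegative on $D^2$. Letting $x=y\to\infty$ gives $k>0$, and letting $x\to\infty$ with $y=0$ gives $r\le0$. If $r<0$, then $t\bullet P_2\ge r+k(t-r)|r|$, which is unbounded. So $x\bullet y=kxy$. Now \eqref{eq:swap} with $\bz=(1/k,\dots,1/k)$ shows that $F$ multiplies each nonzero list by a constant, and the first paragraph of Appendix C yields inferential updating.

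\end{document}
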